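# ON GENERIC EXISTENCE OF OPTIMAL DOMAINS FOR NON-MONOTONE SPECTRAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D\subset\mathbb R^d$, $d\ge2$, be bounded and open. We minimize $\Phi(\lambda_1(\Omega),\dots,\lambda_k(\Omega))+\int_D hw_\Omega\,dx$ over the quasi-open sets $\Omega\subset D$ of at most a given volume, where $\lambda_i$ are the Dirichlet eigenvalues and $w_\Omega$ is the torsion function. The function $\Phi$ is locally Lipschitz and lower semicontinuous at infinity, and no monotonicity is assumed. We prove that for a generic weight $h\in L^r(D)$, $1\le r<\infty$, this problem has a unique solution and is well posed. The same holds for every lower semicontinuous functional of capacitary measures which satisfies a one-sided second order estimate in terms of the resolvent. For this larger class the result fails when $r=\infty$. The estimate can be dropped when $r=1$, and for no $r>1$.

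## 1. Introduction

This paper is concerned with the problem
$$J_h(\Omega):=J(\Omega)+\int_D h\,w_\Omega\,dx\to\min,\qquad \Omega\in\mathcal A. \tag{$P_h$}$$
Here $D$ is a nonempty bounded open subset of $\mathbb R^d$, $d\ge2$, and $\mathcal A$ is the family of its quasi-open subsets, identified up to capacity zero. We call them *domains*; they may be disconnected or empty. The torsion function $w_\Omega\in H^1_0(\Omega)$ solves $-\Delta w=1$ in $\Omega$ and is extended by zero. Our main example of $J$ is a function of finitely many Dirichlet eigenvalues.

Minimizing sequences for such problems can develop finer and finer perforations, and then their limit is a measure rather than a domain [6, 10, 12]. Optimal domains are known to exist under geometric restrictions [3, 18], for monotone costs [7, 8], for costs linear in the state [9], and for functions of $\lambda_1,\lambda_2$ when $D$ is large [4]. For non-monotone functions of three or more eigenvalues we know of no general existence theorem; see the survey [5].

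We take the generic approach. A property is *generic* in a Banach space if it holds on a countable intersection of open dense sets. For this approach in optimization see [1, 2, 13, 14, 17]. Our starting point is a theorem of Zaslavski [20]: if a constraint set is the closure of its interior, then the minimizer of a generic continuous cost lies in the interior. We ask whether the generic minimizer of a relaxed shape problem lies in the dense subset formed by the domains. This subset has empty interior, and we allow only the weight $h$ to vary, so the cut-off functions of [20] are not available.

The closest earlier results known to us use perturbations that are controlled only in the dual of the energy space. Tartar [19] proved strong convergence of minimizing states for generic targets in a two-phase conductivity problem with a gradient tracking cost. Stegall's principle [17] can be applied to $(P_h)$ with $h\in H^{-1}(D)$, but a dense $G_\delta$ subset of $H^{-1}(D)$ need not meet $L^2(D)$.

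We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(D)$. Let $A=-\Delta$ with Dirichlet conditions in $D$. Let $\mathbb H^\sigma$ be the domain of $A^{\sigma/2}$, with norm $\|u\|_\sigma=\|A^{\sigma/2}u\|$, so that $\mathbb H^1=H^1_0(D)$. Throughout,
$$X=L^r(D),\ 1\le r<\infty,\qquad\text{or}\qquad X=\mathbb H^\sigma,\ 0<\sigma<1 .$$

Following [14, 20], we call $(P_h)$ *strongly well posed* in $X$ if it has a unique solution $\Omega_h$ and every $\epsilon>0$ admits $\delta>0$ with this property: if $\|h'-h\|_X\le\delta$ and $J_{h'}(\Omega)\le\inf_{\mathcal A}J_{h'}+\delta$, then
$$\|\nabla(w_\Omega-w_{\Omega_h})\|\le\epsilon,\qquad |J_{h'}(\Omega)-J_h(\Omega_h)|\le\epsilon .$$
Put $\lambda_i(\emptyset)=\infty$. Our main result is the following.

**Theorem 1.1.** *Let $k\ge1$ and $0<L\le|D|$. Let $\Phi:(0,\infty]^k\to(-\infty,\infty]$ be lower semicontinuous, and finite and locally Lipschitz on $(0,\infty)^k$. Then for a generic $h\in X$ the problem*
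$$\Phi(\lambda_1(\Omega),\dots,\lambda_k(\Omega))+\int_Dhw_\Omega\,dx\to\min,\qquad\Omega\in\mathcal A,\ |\Omega|\le L,$$
*is strongly well posed in $X$.*

If $\Phi(\infty,\dots,\infty)=\infty$, the solution is nonempty.

We deduce Theorem 1.1 from a general principle. A *capacitary measure* is a Borel measure $\mu$ on $D$, with values in $[0,\infty]$, which vanishes on sets of capacity zero. Sobolev functions are always taken quasi-continuous and Borel. The space $V_\mu=H^1_0(D)\cap L^2(\mu)$ is a Hilbert space with scalar product
$$a_\mu(u,v)=\int\nabla u\cdot\nabla v\,dx+\int uv\,d\mu .$$
For $g\in H^{-1}(D)$ define $R_\mu g\in V_\mu$ by $a_\mu(R_\mu g,v)=\langle g,v\rangle$ for all $v\in V_\mu$. Put $w_\mu=R_\mu1$, and let $1/\lambda_i(\mu)$ be the $i$-th largest eigenvalue of $R_\mu$ on $L^2(D)$.

Let $\mathcal M$ be the set of capacitary measures, identified when their resolvents agree, with the metric $\|w_\mu-w_{\mu'}\|$ of $\gamma$-convergence. A domain $\Omega$ is identified with the measure for which $V_\mu=H^1_0(\Omega)$ and $a_\mu$ is the Dirichlet integral. Then $\mathcal M$ is compact and $\mathcal A$ is dense in it.

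We call $J:\mathcal M\to(-\infty,\infty]$ *regular* if it is lower semicontinuous, is not identically $\infty$, and satisfies the following condition.

**(R)** For each $\mu\notin\mathcal A$ with $J(\mu)<\infty$ there are self-adjoint trace class operators $T_1,\dots,T_n$ and a Hilbert–Schmidt operator $Q$ on $L^2(D)$ such that, for bounded Borel functions $\beta$ with $\|\beta\|_\infty\to0$ and $S=R_{(1+\beta)\mu}-R_\mu$,
$$J((1+\beta)\mu)-J(\mu)\le\sum_{l=1}^n|\operatorname{tr}(T_lS)|+\|SQ\|_{HS}^2+o(\|\beta\|_\infty^2). \tag{1.1}$$

By Proposition 4.1, this class includes locally Lipschitz combinations of eigenvalues, of high integer values of the spectral zeta function, and of smooth integral costs with sign-changing or random loads. Volume constraints are allowed. A single bounded continuous penalty, with an arbitrarily small coefficient, gives existence for the whole class.

**Theorem 1.2.** *Let $J$ be regular, $0<s\le1/2$ and $\epsilon>0$. Then $J(\mu)-\epsilon\|w_\mu\|_s^2$ attains its minimum on $\mathcal M$, and every minimizer is a domain.*

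**Theorem 1.3.** *Let $J$ be regular. For a generic $h\in X$ the functional $J_h(\mu)=J(\mu)+\int hw_\mu\,dx$ has a unique minimizer on $\mathcal M$, this minimizer is a domain, and $(P_h)$ is strongly well posed in $X$.*

For $r=1$ no regularity is needed. A subset of a Banach space is *porous* if, for some $c>0$, every ball of any radius $t$ contains a ball of radius $ct$ which misses it. It is *$\sigma$-porous* if it is a countable union of porous sets.

**Theorem 1.4.** *Let $J:\mathcal A\to(-\infty,\infty]$ be lower semicontinuous, bounded below and not identically $\infty$. Then $(P_h)$ is strongly well posed in $L^1(D)$ for all $h$ outside a $\sigma$-porous subset of $L^1(D)$.*

The last theorem shows that the exceptional set in Theorem 1.1 can be nonempty, that the ranges of $r$ and $\sigma$ in Theorem 1.3 are sharp, and that Theorem 1.4 does not extend to $r>1$.

**Theorem 1.5.** *Problem $(P_h)$ has no solution in each of the following cases.*

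*(a) $D$ is the unit ball and $J=C(c-\lambda_1)^+$, for suitable $c,C>0$ and a suitable $h\in C^\infty(\overline D)$.*

*(b) $J$ is the regular functional $\|w_\mu-w_D/2\|^2$, and $h$ is sufficiently small either in $L^\infty(D)$ or in $H^1_0(D)$.*

*(c) $1<r<\infty$, $J$ is the continuous functional $\|w_\mu-w_D/2\|_{L^{r/(r-1)}}$, and $\|h\|_{L^r}<1$.*

We make no claim about the unperturbed spectral problem $h=0$, or about regularity of the optimal sets.

The main step is Lemma 3.1. Through every measure which is not a domain it constructs a curve along which the second order increase of a regular functional is negligible compared with that of $\|w_\mu\|_s^2$. Subtracting a squared norm is a device from the theory of farthest points [1]. Concentrated or oscillating second variations were used in [15, 16] to prove extremality of minimizers in other problems.

## 2. Preliminaries

We need the following known facts; see [10, 11, 12], [3, Chapter 4] and [5, Section 2].

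**Proposition 2.1.** *(a) The map $\mu\mapsto w_\mu$ is a bijection of $\mathcal M$ onto*
$$\mathcal K=\{w\in H^1_0(D):\ w\ge0,\ -\Delta w\le1\}.$$
*This set is convex, compact in $L^2(D)$, bounded in $H^1_0(D)\cap L^\infty(D)$, and closed under taking the maximum of two functions. The set $\mathcal A$ is dense in $\mathcal M$, and $\mu\mapsto R_\mu$ is continuous in the operator norm of $L^2(D)$.*

*(b) Every $v\in V_\mu$ vanishes quasi-everywhere (q.e.) on $\{w_\mu=0\}$. For $\Omega\in\mathcal A$ we have $\{w_\Omega>0\}=\Omega$ up to capacity zero.*

*(c) If $g\in H^{-1}(D)$ is a nonnegative measure, then $0\le R_\mu g\le R_Dg$ q.e., and $R_Dg$ is the Green potential of $g$.*

Define
$$\Theta(\mu)=\int w_\mu^2\,d\mu=\int w_\mu\,dx-\|\nabla w_\mu\|^2 .$$

**Lemma 2.1.** *The function $\Theta$ is upper semicontinuous on $\mathcal M$ and vanishes exactly on $\mathcal A$. For each $\mu$ the measure $w_\mu\mu$ belongs to $H^{-1}(D)$.*

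*Proof.* Semicontinuity follows from that of the Dirichlet integral, and clearly $\Theta=0$ on $\mathcal A$. Write $w=w_\mu$. If $\Theta(\mu)=0$, then $\Omega=\{w>0\}$ is $\mu$-null. Hence $H^1_0(\Omega)\subset V_\mu$, and $a_\mu$ is the Dirichlet integral on $H^1_0(\Omega)$. Proposition 2.1(b) gives $V_\mu\subset H^1_0(\Omega)$, so $\mu\in\mathcal A$.

For $0\le v\in H^1_0(D)$, testing the equation of $w$ with $v_i=\min\{v,iw\}\in V_\mu$ gives
$$\int v_iw\,d\mu\le\int(v+|\nabla w||\nabla v|)\,dx .$$
Letting $i\to\infty$ proves the last assertion. ∎

In the rest of this section and in Section 3 we fix $\mu$, drop it from the notation, and put
$$m=w^2\mu .$$
This measure is finite and vanishes on sets of capacity zero. Since $d\ge2$, it has no atoms.

A pair $(U,g)\in V\times L^2(D)$ is a *solution in* an open set $O\subset D$ if $a(U,v)=\langle g,v\rangle$ for all $v\in V$ with compact support in $O$. Let $[U]_{x,\rho}$ be the square root of the mean of $|U|^2$ over the open ball $B_\rho(x)$. For a solution in $B_\rho(x)$, testing with $\zeta^2U$, where $\zeta$ is a cut-off function, gives
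$$\rho[\nabla U]_{x,\rho/2}\le C([U]_{x,\rho}+\rho^2[g]_{x,\rho}). \tag{2.1}$$
For all $U\in V$ and $\zeta\in C_c^\infty(D)$, comparing $a(U,\zeta w)$ with $a(w,\zeta U)=\int\zeta U\,dx$ gives
$$a(U,\zeta w)=\int\zeta U\,dx+\int(w\nabla U-U\nabla w)\cdot\nabla\zeta\,dx. \tag{2.2}$$

The measure $\mu$ does not appear on the right of (2.2). Together with a Campanato iteration, this yields regularity of the quotients $U/w$ for an arbitrary $\mu$.

**Lemma 2.2.** *Let $0<\alpha<1$ and let $(U_j,g_j)$, $j\ge1$, be solutions in $O$ with $\sum_j(\|U_j\|^2+\|g_j\|^2)<\infty$. Then every Borel set $E\subset O$ with $m(E)>0$ contains a compact set of positive $m$-measure on which $\mathbf y=(U_j/w)_j$ is an $\alpha$-Hölder map into $\ell^2$.*

*Proof.* Write $\mathbf U=(U_j)$ and $\mathbf g=(g_j)$. Call $x\in O$ *good* if $w(x)>0$, if $x$ is an $L^2$-Lebesgue point of $w$ and of every $U_j$, and if
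$$\sup_{\rho>0}\ \rho\,([\mathbf U]_{x,\rho}+[\mathbf g]_{x,\rho})<\infty. \tag{2.3}$$
Quasi-every point is an $L^2$-Lebesgue point of a given $H^1$ function. Since $|\mathbf U|^2+|\mathbf g|^2$ is integrable, (2.3) fails only on an $\mathcal H^{d-2}$-null set, which has capacity zero (see [21, Chapters 2 and 3]). So $m$-almost every point of $O$ is good. Fix a good point $x$ and omit it from the brackets.

Choose $\theta\in(0,1/4)$ such that every harmonic function $H$ on $B_{1/2}(0)$ with $[H]_{0,1/2}\le2^{d/2}$ satisfies $[H-H(0)]_{0,\theta}\le\theta^\alpha/4$. We claim that there are $\rho_0,C>0$ such that every solution $(U,g)$ in $B_\rho(x)$, $\rho\le\rho_0$, satisfies
$$\min_{c\in\mathbb R}[U-cw]_{\theta\rho}\le\tfrac12\theta^\alpha[U]_\rho+C\rho^2[g]_\rho. \tag{2.4}$$

Otherwise there are radii $r_i\to0$ and solutions $(U^i,g^i)$ with $[U^i]_{r_i}=1$ which violate (2.4) with $C=i$. The left side is at most $\theta^{-d/2}$, so $r_i^2[g^i]_{r_i}\to0$. By (2.1), the functions $U^i(x+r_i\,\cdot)$ and $w(x+r_i\,\cdot)$ are bounded in $H^1(B_{1/2}(0))$. Along a subsequence they converge, weakly in $H^1$ and strongly in $L^2$, to a function $H$ and to the constant $w(x)$. By (2.2),
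$$\int(w\nabla U^i-U^i\nabla w)\cdot\nabla\zeta\,dx=\int(g^iw-U^i)\zeta\,dx,\qquad\zeta\in C_c^\infty(B_{r_i}(x)).$$
After rescaling, this passes to the limit and gives $w(x)\Delta H=0$. For $c=H(0)/w(x)$ we obtain $\lim[U^i-cw]_{\theta r_i}\le\theta^\alpha/4$, a contradiction. This proves (2.4).

Decrease $\rho_0$ so that $B_{\rho_0}(x)\subset O$ and $[w]_\rho\ge w(x)/2$ for $\rho\le\rho_0$. Put $\rho_i=\theta^i\rho_0$. Let $\mathbf c_i\in\ell^2$ minimize $[\mathbf U-\mathbf cw]_{\rho_i}$, and let $N_i$ be the minimum. By (2.3), $|\mathbf c_i|\le C/\rho_i$. Apply (2.4) to each component of $(\mathbf U-\mathbf c_iw,\ \mathbf g-\mathbf c_i)$ and take the $\ell^2$ norm. This gives
$$N_{i+1}\le\tfrac12\theta^\alpha N_i+C\rho_i .$$
Hence $N_i\le C\rho_i^\alpha$ and $|\mathbf c_{i+1}-\mathbf c_i|\le C(N_i+N_{i+1})\le C\rho_i^\alpha$. Since $x$ is a Lebesgue point, $\lim\mathbf c_i=\mathbf y(x)$. Therefore, for some integer $p=p(x)$,
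$$[\mathbf U-\mathbf y(x)w]_{x,\rho}\le p\rho^\alpha,\qquad[w]_{x,\rho}\ge1/p\qquad\text{for }0<\rho\le1/p. \tag{2.5}$$

For some $p$, the points of $E$ satisfying (2.5) contain a compact set of positive measure and of diameter at most $1/(2p)$. For $x,x'$ in this set and $\rho=|x-x'|$,
$$p^{-1}|\mathbf y(x)-\mathbf y(x')|\le[\mathbf U-\mathbf y(x)w]_{x,\rho}+2^{d/2}[\mathbf U-\mathbf y(x')w]_{x',2\rho}\le Cp\rho^\alpha .$$
This proves the lemma. ∎

## 3. Basic lemma

**Lemma 3.1.** *Let $\mu\notin\mathcal A$, $0<s\le1/2$ and $\eta>0$. Let $T_1,\dots,T_n$ be self-adjoint trace class operators and $Q$ a Hilbert–Schmidt operator on $L^2(D)$. Then there are bounded Borel functions $\phi,\chi$ such that*
$$R_{(1+t\phi+t^2\chi)\mu}=R+tR_1+t^2R_2+O(t^3)\qquad(t\to0)$$
*in the norm of operators from $L^2(D)$ to $H^1_0(D)$, where*
$$\|R_11\|_s=1,\qquad\|R_1Q\|_{HS}\le\eta,\qquad\operatorname{tr}(T_lR_1)=0,\qquad|\operatorname{tr}(T_lR_2)|\le\eta\quad(1\le l\le n).$$

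*Proof.* Fix $\alpha\in(1-s,1)$, so that $\alpha>1/2$. Put $\Gamma(x)=|x|^{2-d}$ if $d\ge3$, and $\Gamma(x)=\log(3\operatorname{diam}D/|x|)$ if $d=2$.

By the spectral theorem there are a sequence $(g_j)$ with $\sum\|g_j\|^2<\infty$ and numbers $\sigma_{lj}\in\{-1,0,1\}$ such that
$$\operatorname{tr}(T_lS)=\sum_j\sigma_{lj}\langle Sg_j,g_j\rangle$$
for every bounded operator $S$. Adding terms with $\sigma_{lj}=0$, we arrange that $(g_j)$ has dense span and contains the image under $Q$ of an orthonormal basis. Put
$$y_j=Rg_j/w,\qquad H_l=\sum_j\sigma_{lj}y_j^2 .$$

By Lemma 2.1, $m\ne0$, and the restriction of $m$ to any compact subset of $D$ has finite $\Gamma$-energy. Using also Lemma 2.2, choose a compact set $Z_0\subset D$ with $m(Z_0)>0$ on which $w$ has a positive lower bound, $\mathbf y=(y_j)$ is $\alpha$-Hölder, and
$$\int_{Z_0}\Gamma(x-x')\,dm(x')\le C\qquad(x\in Z_0). \tag{3.1}$$
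The functions $H_l$ are then $\alpha$-Hölder on $Z_0$. Let $\mathcal B$ be the space of bounded Borel functions vanishing off $Z_0$.

*Step 1. The expansion.* For a bounded Borel function $\beta$ define $M_\beta:V\to V$ by $a(M_\beta u,v)=\int\beta uv\,d\mu$. Then $\|M_\beta\|\le\|\beta\|_\infty$, and $R_{(1+\beta)\mu}=(I+M_\beta)^{-1}R$ if $\|\beta\|_\infty<1$. So the required expansion holds with
$$R_1=-M_\phi R,\qquad R_2=(M_\phi^2-M_\chi)R .$$

For $b\in\mathcal B$ we have $M_bw=R(bw\mu)$. Proposition 2.1(c) gives
$$|M_bw|\le C\,\Gamma*(|b|m)\quad\text{q.e. in }D, \tag{3.2}$$
and $M_bw\ge0$ if $b\ge0$. By (3.1), $Pb:=M_bw/w$ has a bounded representative on $Z_0$. The form
$$\int b'\,Pb\,dm=a(M_{b'}w,M_bw)$$
on $\mathcal B$ is symmetric. On pairs of indicator functions it defines a nonnegative additive function of rectangles, dominated by the finite measure $C\Gamma(x-x')\,dm\,dm$ on $Z_0\times Z_0$. This function therefore extends to a measure. By the Radon–Nikodym theorem, $P$ has a symmetric kernel $\kappa$ with respect to $m$, and
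$$0\le\kappa(x,x')\le C\Gamma(x-x').$$

Given $\phi\in\mathcal B$, we choose
$$\chi=\phi\,P\phi .$$
Since $M_\phi Rg_j=M_{\phi y_j}w$, we have $\langle R_1g_j,g_j\rangle=-\int\phi y_j^2\,dm$ and
$$\langle R_2g_j,g_j\rangle=\int\phi y_jP(\phi y_j)\,dm-\int\phi y_j^2P\phi\,dm .$$
By the symmetry of $\kappa$, it follows that
$$\operatorname{tr}(T_lR_1)=-\int\phi H_l\,dm,\qquad\operatorname{tr}(T_lR_2)=-\tfrac12W_l(\phi,\phi), \tag{3.3}$$
where
$$W_l(b,b')=\iint\sum_j\sigma_{lj}(y_j(x)-y_j(x'))^2\,\kappa(x,x')\,b(x)b'(x')\,dm(x)\,dm(x').$$
The kernel of $W_l$ is bounded in absolute value by $C|x-x'|^{2\alpha}\Gamma(x-x')$. The factor $|x-x'|^{2\alpha}$ is what the choice of $\chi$ gains.

*Step 2. Correctors.* Define $\Lambda:\mathcal B\to\mathbb R^n$ by $\Lambda b=(\int bH_l\,dm)_l$, and fix $x_0$ in the support of $m|_{Z_0}$. The subspaces $\Lambda\{b:b=0\text{ on }B_t(x_0)\}$ increase as $t\downarrow0$. Their union is dense in $\Lambda\mathcal B$, because $m(\{x_0\})=0$. So one of them equals $\Lambda\mathcal B$. Thus there are a ball $O\subset D$ centred at $x_0$ and functions $\xi_1,\dots,\xi_n\in\mathcal B$, vanishing on $O$, whose images span $\Lambda\mathcal B$.

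We have $W_l(b,\xi_i)=\int bH_{li}\,dm$, where
$$H_{li}=H_lP\xi_i-2\sum_j\sigma_{lj}y_jP(y_j\xi_i)+P(H_l\xi_i).$$
The functions $M_{\xi_i}w$, $M_{y_j\xi_i}w$ and $M_{H_l\xi_i}w$ are solutions in $O$ with right side zero. The squares of their norms are summable, since $a(M_bw,M_bw)\le\int b^2\,dm$. By Lemma 2.2 there is a compact set $Z\subset Z_0\cap O$ with $m(Z)>0$ on which all the $H_{li}$ are $\alpha$-Hölder.

*Step 3. Concentrated variations.* Put
$$e_\rho=\rho^{1+\alpha-d/2}\log(1/\rho).$$
For a sequence of radii $\rho\to0$ we construct points $x_\rho\in Z$ and functions $b_\rho\in\mathcal B$. The function $b_\rho$ will vanish off $Z\cap B_{4\rho}(x_\rho)$ and on $B_{2\rho}(x_\rho)\setminus B_\rho(x_\rho)$, and will satisfy $\int_{B_\rho(x_\rho)}b_\rho\,dm=1$. Moreover, with constants independent of $\rho$,
$$\Big|\int Hb_\rho\,dm\Big|\le C_He_\rho\quad\text{for every $\alpha$-Hölder function $H$ on }Z, \tag{3.4}$$
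$$\iint|x-x'|^{2\alpha}\Gamma(x-x')|b_\rho(x)||b_\rho(x')|\,dm\,dm\le Ce_\rho^2, \tag{3.5}$$
$$\rho^\alpha\|\Gamma*(|b_\rho|m)\|\le Ce_\rho. \tag{3.6}$$
Write $q_{x,\rho}=1_{Z\cap B_\rho(x)}/m(Z\cap B_\rho(x))$.

Let $d\le3$. The support of $m|_Z$ has no isolated points, so it contains pairs $x_\rho,x'_\rho$ at arbitrarily small distances $3\rho$. Put $b_\rho=q_{x_\rho,\rho}-q_{x'_\rho,\rho}$. Since $\int b_\rho\,dm=0$, the integral in (3.4) is $O(\rho^\alpha)$, and $\rho^\alpha\le e_\rho$. On the support of $b_\rho$ the kernel in (3.5) is at most $Ce_\rho^2$, because $\alpha>1/2$. Finally, (3.6) holds because $\Gamma$ is locally square integrable.

Let $d\ge4$. By (3.1), $m(Z\cap B_t(x))\le Ct^{d-2}$ for $x\in Z$. So for any small $t_0$ the supremum of $t^{3-d}m(Z\cap B_t(x))$ over $x\in Z$ and $0<t\le t_0$ is positive and finite. Choose $(x_\rho,\rho)$ giving at least half of this supremum, and put $b_\rho=q_{x_\rho,\rho}$. Then
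$$\int_{B_t(x)}b_\rho\,dm\le2(t/\rho)^{d-3}\qquad(x\in Z,\ t\le\rho).$$
Summing over dyadic annuli, we get for $x\in Z$
$$\int|x-x'|^{2\alpha+2-d}b_\rho(x')\,dm(x')\le C\rho^{2\alpha+2-d}\sum_{i\ge0}2^{-i(2\alpha-1)},$$
which proves (3.5). Inequality (3.4) holds because $e_\rho\ge1$. Inequality (3.6) follows from (3.5), since for $d\ge4$
$$\int_D\Gamma(z-x)\Gamma(z-x')\,dz\le C|x-x'|^{2\alpha}\Gamma(x-x').$$

*Step 4. The size of the first variation.* Put $\psi_\rho=M_{b_\rho}w$ and $N_\rho=\|\psi_\rho\|_s$. Take $\zeta\in C_c^\infty(B_{2\rho}(x_\rho))$, equal to $1$ on $B_\rho(x_\rho)$, with $|\nabla^i\zeta|\le C\rho^{-i}$ for $i\le2$. By (2.2) and an integration by parts,
$$1=\int\zeta b_\rho\,dm=a(\psi_\rho,\zeta w)=\int\psi_\rho\,(\zeta-2\nabla w\cdot\nabla\zeta-w\Delta\zeta)\,dx .$$
By (2.1) applied to $w$, the expression in parentheses has $L^2$ norm at most $C\rho^{d/2-2}$. The Sobolev embedding $\mathbb H^s\subset L^{2d/(d-2s)}(D)$ gives $\|\psi_\rho\|_{L^2(B_{2\rho}(x_\rho))}\le C\rho^sN_\rho$. Hence $N_\rho\ge c\rho^{2-s-d/2}$. Since $\alpha+s>1$,
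$$e_\rho=o(N_\rho). \tag{3.7}$$

For each $j$, (3.4) gives $\langle\psi_\rho,g_j\rangle=\int b_\rho y_j\,dm=o(N_\rho)$. So $\psi_\rho/N_\rho\to0$ weakly in $L^2(D)$. The embedding $\mathbb H^s\subset L^2(D)$ is compact, and therefore $\|\psi_\rho\|=o(N_\rho)$. Next,
$$M_{b_\rho}Rg_j=y_j(x_\rho)\psi_\rho+M_{b_\rho(y_j-y_j(x_\rho))}w .$$
By (3.2), Minkowski's inequality, (3.6) and (3.7),
$$\Big(\sum_j\|M_{b_\rho}Rg_j\|^2\Big)^{1/2}\le C\|\psi_\rho\|+C\rho^\alpha\|\Gamma*(|b_\rho|m)\|=o(N_\rho). \tag{3.8}$$

*Step 5. Conclusion.* By (3.4), $\Lambda b_\rho=O(e_\rho)$. So there are numbers $c_i=O(e_\rho)$ such that $b=b_\rho-\sum c_i\xi_i$ satisfies $\Lambda b=0$. By (3.7) and (3.8),
$$\|M_bw\|_s=(1+o(1))N_\rho,\qquad\|M_bRQ\|_{HS}\le\Big(\sum_j\|M_bRg_j\|^2\Big)^{1/2}=o(N_\rho).$$
By (3.5), $W_l(b_\rho,b_\rho)=O(e_\rho^2)$. By Step 2 and (3.4), $W_l(b_\rho,\xi_i)=O(e_\rho)$. Hence
$$W_l(b,b)=O(e_\rho^2)=o(N_\rho^2).$$
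In view of (3.3), the function $\phi=b/\|M_bw\|_s$ has all the required properties when $\rho$ is small. ∎

## 4. Auxiliary result

Consider the following functionals on $\mathcal M$.

(i) An eigenvalue $\lambda_i(\mu)$.

(ii) A sum $\sum_i\lambda_i(\mu)^{-p}$, where $p>d/2+2$ is an integer.

(iii) An expected cost $\mathbb E\int_Dj(x,R_\mu f)\,dx$. Here $f$ is a random (possibly deterministic) element of $L^2(D)$ with $\mathbb E\|f\|^2<\infty$. The integrand $j(x,u)$ is measurable in $x$ and differentiable in $u$, with $j(\cdot,0)\in L^1(D)$, $j_u(\cdot,0)\in L^2(D)$, and $j_u$ Lipschitz in $u$ uniformly in $x$.

**Proposition 4.1.** *Let $I_1,\dots,I_k$ be functionals of these types. Put $Y_i=(0,\infty]$ if $I_i$ is an eigenvalue, and $Y_i=\mathbb R$ otherwise. Let $\Phi:\prod Y_i\to(-\infty,\infty]$ be lower semicontinuous, and finite and locally Lipschitz where all its arguments are finite. Let $G:[0,|D|]\to(-\infty,\infty]$ be nondecreasing, lower semicontinuous and finite near $0$. Then*
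$$J(\mu)=\Phi(I_1(\mu),\dots,I_k(\mu))+G(|\{w_\mu>0\}|)$$
*is regular.*

*Proof.* The functionals $I_i$ are continuous by Proposition 2.1(a); for (ii) we also use $\lambda_i(\mu)\ge\lambda_i(D)\ge ci^{2/d}$. The volume $|\{w_\mu>0\}|$ is lower semicontinuous by Fatou's lemma. So $J$ is lower semicontinuous, and it is finite on small balls.

Fix $\mu\notin\mathcal A$. Its eigenvalues are finite, since $V_\mu$ contains all the products $\zeta w_\mu$ with $\zeta\in C_c^\infty(D)$. Let $\mu'=(1+\beta)\mu$ with $\|\beta\|_\infty\le1/2$, and put $R=R_\mu$ and $S=R_{\mu'}-R$. Then $V_{\mu'}=V_\mu$, so the volume term is unchanged by Proposition 2.1(b). Comparison of the two forms gives
$$-2\|\beta\|_\infty R\le S\le2\|\beta\|_\infty R. \tag{4.1}$$

Expressions of the form of the right side of (1.1) are closed under sums and positive multiples; two Hilbert–Schmidt terms combine with $Q=(Q_1Q_1^*+Q_2Q_2^*)^{1/2}$. So it suffices to bound $|I(\mu')-I(\mu)|$ by such an expression for each type.

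(i) Let $\tau=1/\lambda_i(\mu)$ and $\tau'=1/\lambda_i(\mu')$, so that $|\tau'-\tau|\le\|S\|$. Let $\Pi$ be the orthogonal projection onto the finite-dimensional space $\ker(R-\tau)$. Take a unit vector $u$ with $(R+S)u=\tau'u$, and put $u^\perp=u-\Pi u$. Then
$$(R-\tau')u^\perp=-(I-\Pi)Su,\qquad(\tau'-\tau)\Pi u=\Pi S\Pi u+\Pi Su^\perp .$$
For small $S$, the first equation gives $\|u^\perp\|\le C\|S\Pi\|$. The second then gives
$$|\tau'-\tau|\le C(\|\Pi S\Pi\|+\|S\Pi\|^2).$$
The norm $\|\Pi S\Pi\|$ is at most the sum of the absolute values of finitely many matrix entries of $S$. So this bound has the required form.

(ii) By (4.1), the Schatten $p$-norm of $S$ is $O(\|\beta\|_\infty)$. Expand $\operatorname{tr}(R+S)^p$. The linear term is $p\operatorname{tr}(R^{p-1}S)$, and the terms of degree at least three are $O(\|\beta\|_\infty^3)$. Each quadratic term equals $\operatorname{tr}(R^iSR^{p-2-i}S)$ for some $i$. By Young's inequality in an eigenbasis of $R$, it lies between $0$ and $\|SR^{(p-2)/2}\|_{HS}^2$. The operator $R^{p-2}$ is of trace class because $p-2>d/2$.

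(iii) With $q=j_u(\cdot,Rf)$, Taylor's formula gives
$$|I(\mu')-I(\mu)|\le|\mathbb E\langle q,Sf\rangle|+C\,\mathbb E\|Sf\|^2 .$$
Take for $T$ the symmetric part of $\mathbb E(f\otimes q)$, and for $Q$ the square root of $C\,\mathbb E(f\otimes f)$. ∎

## 5. Proofs of Theorems 1.1–1.3

*Proof of Theorem 1.2.* By interpolation, $\|w_\mu\|_s$ is continuous on the compact space $\mathcal M$. So a minimizer $\mu$ exists, and $J(\mu)<\infty$. Suppose that $\mu\notin\mathcal A$, and take $T_1,\dots,T_n,Q$ from (R). Since $s\le1/2$, we have $A^sw_\mu\in L^2(D)$. Let $T_0$ be the self-adjoint operator of rank at most two such that $\operatorname{tr}(T_0S)=\langle A^sw_\mu,S1\rangle$ for self-adjoint $S$.

Apply Lemma 3.1 to $T_0,\dots,T_n$ and $Q$. Put $\mu_t=(1+t\phi+t^2\chi)\mu$ and $S_t=R_{\mu_t}-R_\mu$. By (1.1),
$$J(\mu_t)-J(\mu)\le(n\eta+\eta^2)t^2+o(t^2).$$
On the other hand,
$$\|w_{\mu_t}\|_s^2-\|w_\mu\|_s^2=2\operatorname{tr}(T_0S_t)+\|S_t1\|_s^2\ge(1-2\eta)t^2+o(t^2).$$
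Choose $\eta$ with $n\eta+\eta^2<\epsilon(1-2\eta)$. For small $t\ne0$ these inequalities contradict the minimality of $\mu$. ∎

*Proof of Theorem 1.3.* We first find $s\in(0,1/2]$ such that
$$\sup_{v\in\mathcal K}\|A^sv\|_X<\infty. \tag{5.1}$$
For $X=\mathbb H^\sigma$ take $s=(1-\sigma)/2$. For $X=L^r(D)$ it is enough to treat $r\ge2$. For $v\in\mathcal K$, the function $v-e^{-tA}v$ is uniformly bounded, and its $L^2$ norm is at most $Ct^{1/2}$. Hence its $L^r$ norm is at most $C\min\{1,t^{1/r}\}$. The formula
$$A^sv=c_s\int_0^\infty(v-e^{-tA}v)\,t^{-1-s}\,dt$$
now gives (5.1) with $s=1/(2r)$.

For $i\ge1$ let $\mathcal F_i$ be the set of $h\in X$ such that any minimizers $\mu,\mu'$ of $J_h$ on $\mathcal M$ satisfy
$$\Theta(\mu)<1/i,\qquad\|w_\mu-w_{\mu'}\|<1/i .$$
We have
$$\sup_{w\in\mathcal K}\Big|\int(h-h')w\,dx\Big|\le C\|h-h'\|_X. \tag{5.2}$$
So if $h_p\to h$, then minimizers of $J_{h_p}$ converge along a subsequence to minimizers of $J_h$. Since $\Theta$ is upper semicontinuous, $\mathcal F_i$ is open.

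To prove density, let $h\in X\cap L^2(D)$ and $\epsilon>0$. The functional $J_h$ is regular. By Theorem 1.2, some domain $\Omega$ minimizes $J_h(\mu)-\epsilon\|w_\mu\|_s^2$ on $\mathcal M$. Put $h'=h-2\epsilon A^sw_\Omega$. Then
$$J_{h'}(\mu)=\big(J_h(\mu)-\epsilon\|w_\mu\|_s^2\big)+\epsilon\|w_\mu-w_\Omega\|_s^2-\epsilon\|w_\Omega\|_s^2 .$$
Thus $\Omega$ is the only minimizer of $J_{h'}$, and $h'\in\mathcal F_i$ for all $i$. By (5.1), $\|h'-h\|_X\le C\epsilon$. So each $\mathcal F_i$ is dense.

Let $h\in\bigcap\mathcal F_i$. Then $J_h$ has a unique minimizer on $\mathcal M$, and by Lemma 2.1 it is a domain $\Omega_h$. By compactness, every minimizing sequence $(\Omega_p)$ for $(P_h)$ converges to $\Omega_h$ in $\mathcal M$. Since
$$\|\nabla w_{\Omega_p}\|^2=\int w_{\Omega_p}\,dx\to\int w_{\Omega_h}\,dx=\|\nabla w_{\Omega_h}\|^2,$$
the torsion functions converge strongly in $H^1_0(D)$. By (5.2), almost minimizers for nearby weights are almost minimizers for $h$, with nearly the same value. Hence $(P_h)$ is strongly well posed. ∎

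*Proof of Theorem 1.1.* Apply Proposition 4.1 with $I_i=\lambda_i$, and with $G=0$ on $[0,L]$ and $G=\infty$ elsewhere. Then apply Theorem 1.3. ∎

## 6. Proof of Theorem 1.4

Let $\mathcal G_i$ be the set of $h\in L^1(D)$ such that, for some $\delta>0$, the set
$$\{\nabla w_\Omega:\ J_h(\Omega)\le\inf\nolimits_{\mathcal A}J_h+\delta\}$$
has diameter at most $1/i$ in $L^2$.

If $h\in\bigcap\mathcal G_i$, the torsion functions of all minimizing sequences converge in $H^1_0(D)$ to the same $w\in\mathcal K$. This limit satisfies $\int w\,dx=\|\nabla w\|^2$, so by Lemma 2.1 it is the torsion function of a domain. By lower semicontinuity this domain solves $(P_h)$, and (5.2) gives strong well-posedness. It remains to show that the complement of $\mathcal G_i$ is porous.

Put $\gamma=1/(32i^2)$, and let $h\in L^1(D)$ and $t>0$. Choose $\Omega_0$ which minimizes $J_h(\Omega)-t\|\nabla w_\Omega\|^2$ to within $t\gamma$, and put $v=w_{\Omega_0}$. The functional $F(\Omega)=J_h(\Omega)-2t\langle\nabla v,\nabla w_\Omega\rangle$ satisfies
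$$F(\Omega)\ge F(\Omega_0)+t\|\nabla(w_\Omega-v)\|^2-t\gamma. \tag{6.1}$$

Let
$$g_\tau=\frac{v-e^{-\tau A}v}{\tau}=\frac1\tau\int_0^\tau e^{-\tau'A}(-\Delta v)\,d\tau' .$$
Since $-\Delta v\le1$ and $v\ge0$, we have $g_\tau\le1$ and $\int g_\tau\,dx\ge0$. Hence $\|g_\tau\|_{L^1}\le2|D|$. Also $g_\tau\to-\Delta v$ in $H^{-1}(D)$ as $\tau\to0$. Fix $\tau$ such that $|\langle g_\tau,w\rangle-\langle\nabla v,\nabla w\rangle|\le\gamma$ for all $w\in\mathcal K$.

Suppose that
$$\|h'-(h-2tg_\tau)\|_{L^1}\le t\gamma/\|w_D\|_\infty .$$
Then $J_{h'}$ and $F$ differ by at most $3t\gamma$. By (6.1), every $\Omega$ which minimizes $J_{h'}$ to within $t\gamma$ satisfies $\|\nabla(w_\Omega-v)\|^2\le8\gamma$. So $h'\in\mathcal G_i$.

Thus $\mathcal G_i$ contains a ball of radius $t\gamma/\|w_D\|_\infty$ whose centre is within $4|D|t$ of $h$. Since $h$ and $t$ are arbitrary, its complement is porous. ∎

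## 7. Proof of Theorem 1.5

In all three cases $J_h$ is continuous on $\mathcal M$. Since $\mathcal A$ is dense, it suffices to show that no domain minimizes $J_h$ on $\mathcal M$.

(a) Let $e$ be the first eigenfunction of the unit ball, with $e(0)=1$. The product formula for Bessel functions gives $e=(1-|x|^2)\,y_0(|x|)$, where
$$y_0(t)=\prod_{i\ge2}(1-a_it^2),\qquad0<a_i<1,\quad\sum a_i<\infty .$$
So $-y_0'/y_0$ is nonnegative and increasing on $[0,1]$. The equation $\Delta e=0$ on the unit sphere shows that it equals $d/2$ at $t=1$. Moreover $\lambda_1(D)>d^2/4$, because
$$d\|e\|^2=-2\int e\,x\cdot\nabla e\,dx<2\|e\|\|\nabla e\| .$$

Let $\mu_0=\epsilon\,dx$ with $\epsilon>0$, and put $w_0=w_{\mu_0}$. The first eigenfunction of $\mu_0$ is $e$, with eigenvalue $c=\lambda_1(D)+\epsilon$. The radial power series for $w_0$ shows that $w_0/(1-|x|^2)$ is smooth on $\overline D$ and tends to $1/(2d)$ in $C^1(\overline D)$ as $\epsilon\to0$. Hence, for small $\epsilon$, the function $y=e/w_0$ is smooth on $\overline D$ and
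$$\varrho:=cy^2-|\nabla y|^2>0 .$$

For any $\mu$, with $w=w_\mu$, testing the equation of $w$ with $y^2w$ gives
$$a_\mu(yw,yw)=\int(w^2|\nabla y|^2+y^2w)\,dx .$$
Put $C=\int y^2w_D^2\,dx$. The Rayleigh principle yields
$$\int(\varrho w^2-y^2w)\,dx=c\|yw\|^2-a_\mu(yw,yw)\le C(c-\lambda_1(\mu))^+=J(\mu),$$
and both sides vanish at $\mu_0$. With $h=y^2-2\varrho w_0$ we obtain
$$J_h(\mu)\ge J_h(\mu_0)+\int\varrho\,(w_\mu-w_0)^2\,dx .$$
So $\mu_0$ is the only minimizer. It is not a domain, since $\Theta(\mu_0)>0$.

(b) The functional is regular by Proposition 4.1. We regard $\Theta$ as a function on $\mathcal K$. Put $z_0=w_D/2\in\mathcal K$, so that $\Theta(z_0)=\frac14\int w_D\,dx>0$. The minimizer of $J_h$ corresponds to the $L^2$ projection $u$ of $z=z_0-h/2$ onto $\mathcal K$, and
$$\|u-z_0\|\le\|h\|/2. \tag{7.1}$$

Suppose first that $\|h\|_\infty\le2\epsilon$. The function $\max\{u,(z_0-\epsilon)^+\}$ belongs to $\mathcal K$, and it is strictly closer to $z$ than $u$ wherever it differs from $u$. So $u\ge(z_0-\epsilon)^+$. If $u=w_\Omega$, then $\Omega$ contains $\{w_D>2\epsilon\}$ up to capacity zero. The torsion function of this set is $(w_D-2\epsilon)^+$, and so $u\ge2z_0-2\epsilon$. For small $\epsilon$ this contradicts (7.1).

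Suppose now that $h\in H^1_0(D)$. The semigroup $e^{-tA}$ maps $\mathcal K$ into itself, so $\langle z-u,e^{-tA}u-u\rangle\le0$. Dividing by $t$ and letting $t\to0$ gives $\langle\nabla(z-u),\nabla u\rangle\ge0$. Hence $\|\nabla u\|\le\|\nabla z\|$ and
$$\Theta(u)\ge\int u\,dx-\|\nabla z\|^2 .$$
By (7.1), the right side tends to $\Theta(z_0)>0$ as $h\to0$ in $H^1_0(D)$. So for small $h$ the minimizer is not a domain.

(c) With $z_0$ as above, Hölder's inequality gives
$$J_h(\mu)\ge\int hz_0\,dx+(1-\|h\|_{L^r})\|w_\mu-z_0\|_{L^{r/(r-1)}} .$$
The only minimizer is therefore the measure with torsion function $z_0$, which is not a domain. ∎

## References

[1] E. Asplund, Farthest points in reflexive locally uniformly rotund Banach spaces, *Israel J. Math.* 4 (1966), 213–216.

[2] J. Baranger and R. Temam, Nonconvex optimization problems depending on a parameter, *SIAM J. Control* 13 (1975), 146–152.

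[3] D. Bucur and G. Buttazzo, *Variational Methods in Shape Optimization Problems*, Birkhäuser, 2005.

[4] D. Bucur, G. Buttazzo and I. Figueiredo, On the attainable eigenvalues of the Laplace operator, *SIAM J. Math. Anal.* 30 (1999), 527–536.

[5] G. Buttazzo, Spectral optimization problems, arXiv:1012.3299.

[6] G. Buttazzo and G. Dal Maso, Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions, *Appl. Math. Optim.* 23 (1991), 17–49.

[7] G. Buttazzo and G. Dal Maso, An existence result for a class of shape optimization problems, *Arch. Rational Mech. Anal.* 122 (1993), 183–195.

[8] G. Buttazzo, F. P. Maiale and B. Velichkov, Shape optimization problems in control form, arXiv:2105.03711.

[9] G. Buttazzo and B. Velichkov, A shape optimal control problem with changing sign data, *SIAM J. Math. Anal.* 50 (2018), 2608–2627.

[10] M. Chipot and G. Dal Maso, Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem, *Adv. Math. Sci. Appl.* 1 (1992), 47–81.

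[11] G. Dal Maso and A. Garroni, New results on the asymptotic behavior of Dirichlet problems in perforated domains, *Math. Models Methods Appl. Sci.* 4 (1994), 373–407.

[12] G. Dal Maso and U. Mosco, Wiener's criterion and Γ-convergence, *Appl. Math. Optim.* 15 (1987), 15–63.

[13] R. Deville and J. P. Revalski, Porosity of ill-posed problems, *Proc. Amer. Math. Soc.* 128 (2000), 1117–1124.

[14] A. D. Ioffe and A. J. Zaslavski, Variational principles and well-posedness in optimization and calculus of variations, *SIAM J. Control Optim.* 38 (2000), 566–581.

[15] J. Lamboley, A. Novruzi and M. Pierre, Regularity and singularities of optimal convex shapes in the plane, *Arch. Rational Mech. Anal.* 205 (2012), 311–343.

[16] I. Mazari, G. Nadin and Y. Privat, Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate, *Comm. Partial Differential Equations* 47 (2022), 797–828.

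[17] C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* 236 (1978), 171–176.

[18] V. Šverák, On optimal shape design, *J. Math. Pures Appl.* 72 (1993), 537–551.

[19] L. Tartar, Remarks on optimal design problems, in *Calculus of Variations, Homogenization and Continuum Mechanics*, World Scientific, 1994, 279–296.

[20] A. J. Zaslavski, *On a generic existence result for a class of optimization problems*.

[21] W. P. Ziemer, *Weakly Differentiable Functions*, Springer, 1989.
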